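\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{A short proof of the Olver--Swan theorem on critical bandwidths
for banded matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Olver and Swan on
$N\times N$ real symmetric banded matrices whose independent entries have mean
$0$, variance $1$ and fourth moment $3$. For large $N$, the fourth moment of
the normalised level density, extended to real bandwidths by its exact formula,
has exactly two critical points: a local minimum asymptotic to $\sqrt{3N/2}$
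and a local maximum asymptotic to $\frac25N$. The proof counts the entries in
each row and locates the four roots of a quartic without expanding it. It
covers every bandwidth from $1$ to $N$.
\end{abstract}

\section{Introduction}

The \emph{Poisson/Gaudin--Mehta conjecture} predicts that the local eigenvalue
statistics of an $N\times N$ random banded matrix change from Poisson to
Gaudin--Mehta as the bandwidth passes $\sqrt N$. Olver and Swan \cite{OS} found
that the same scale appears in a global statistic of the following ensemble.

\begin{definition}
Let $1\le b\le N$ be integers. A \emph{real symmetric banded (RSB) Wigner
matrix} of \emph{bandwidth} $b$ is a real symmetric $N\times N$ random matrix
$H=(h_{ij})$ such that
\begin{enumerate}
\item the entries $h_{ij}$ with $i\le j$ are independent;
\item inside the band $|i-j|<b$ they have mean $0$ and variance $1$;
\item outside the band they vanish.
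\end{enumerate}
\end{definition}

Let $\sigma_{N,b}$ be the level density of $H$, normalised to have mass $1$ and
second moment $1$. For identically distributed entries with finite moments, it
tends to the semi-circle law when $b\to\infty$ and $b/N\to0$ \cite{BMP,MPK}.
The scale $\sqrt N$ is therefore invisible in the limit law. It does appear in
the fourth moment $m_4(\sigma_{N,b})$ at finite $N$.

\begin{theorem}[Olver--Swan]\label{thm:main}
Let $H$ be an RSB Wigner matrix with $\E h_{ij}^4=3$ inside the band, and
extend $m_4(\sigma_{N,b})$ to real $b\in[1,N]$ by the exact formulas
\eqref{eq:m4} and \eqref{eq:SV} below. For all sufficiently large $N$, this
function of $b$ has exactly two critical points,
\begin{equation}\label{eq:roots}
b_1=\left(\frac{3N}{2}\right)^{1/2}+o(N^{1/2}),
\qquad
b_2=\frac25N+o(N).
\end{equation}
It is strictly decreasing on $[1,b_1]$, strictly increasing on $[b_1,b_2]$ and
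strictly decreasing on $[b_2,N]$.
\end{theorem}

For $b\le N/2$ our extension is the rational function that is differentiated in
\cite{OS}. Restricted to integers $b$, the last sentence of the theorem is a
statement about the ensembles themselves, with no interpolation involved. The
whole proof is in Section~\ref{sec:critical}, and it uses none of the results
cited here.

\section{Previous Results}

\subsection{Local and eigenvector statistics}

The parameter $b^2/N$ was derived by Fyodorov and Mirlin \cite{FM} from a
supersymmetric calculation. The transition has since been proved for several
banded models. Yau and Yin \cite{YY} and Erd\H{o}s and Riabov \cite{ER} obtained
bulk delocalisation and universality for $b\ge N^{1/2+\varepsilon}$. Drogin
\cite{Drogin} obtained localisation on the scale $b^2$, and Fan and Zou
\cite{FZ} obtained bulk Poisson statistics for a Gaussian block model with
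$b^2\log N=o(N)$.

\subsection{The fourth moment}

The proof in \cite{OS} takes $b$ to be a divisor of $N$ with $b\le N/2$, and
cuts $H$ into full and triangular $b\times b$ blocks.\footnote{Our comparisons
and equation numbers refer to the arXiv text of \cite{OS}.} It squares the block
matrix and evaluates the resulting traces with five identities, which are proved
in an appendix. It then expands the derivative of $m_4$ and examines it in three
ranges of $b$. For Gaussian entries with doubled variance on the diagonal, Das,
Ghosh and Santos \cite[Appendix A]{DGS} record closed formulas for the moments
on both sides of $b=N/2$, and note the maximum near $\frac25N$.

We replace the blocks and the five identities by one count of closed walks
(Lemma~\ref{lem:walks}). This count is the standard one from Wigner's moment
method, which was applied to banded matrices in \cite{BMP}. It expresses $m_4$
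through the mean and variance of the number of entries in a row. A relation of
this kind between the fourth moment and the degree variance was given for large
random networks by Metz and Silva \cite{MS}.

The remaining simplifications are in the calculus. A substitution reduces the
derivative to two terms, from which both constants in \eqref{eq:roots} can be
read off. Counting roots then excludes other critical points, so no estimates
are needed between the scales $\sqrt N$ and $N$. Finally, the symmetry
$b\leftrightarrow N+1-b$ of the variance settles the range $b>N/2$, which lies
outside the formula of \cite{OS}.

\section{Matrix Model}

The \emph{normalised level density} $\sigma_{N,b}$ is the law of $\lambda/\eta$,
where $\lambda$ is a uniformly chosen eigenvalue of $H$ and
$\eta^2=N^{-1}\E\tr H^2$. Thus
\begin{equation}\label{eq:def}
m_4=m_4(\sigma_{N,b})=\int x^4\,\sigma_{N,b}(dx)
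=\frac{N\E\tr H^4}{(\E\tr H^2)^2}.
\end{equation}
We assume that $\E h_{ij}^4=3$ inside the band. The four moment condition of
\cite{OS} also asks that $\E h_{ij}^3=0$, which we do not need.

Let $d_i$ be the number of positions of row $i$ that lie in the band, and put
\[
S=\sum_{i=1}^N d_i,\qquad V=N\sum_{i=1}^N d_i^2-S^2 .
\]
The numbers $d_i$ then have mean $S/N$ and variance $V/N^2$. We abbreviate
\[
w=2b-1,\qquad u=b(b-1),\qquad\text{so that}\qquad w^2=4u+1 .
\]

\section{Critical behaviour on the global scale}\label{sec:critical}

\begin{lemma}\label{lem:walks}
For all integers $1\le b\le N$,
\begin{equation}\label{eq:m4}
m_4=2+\frac NS+\frac{2V}{S^2}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\E\tr H^2=S$ and
$\E\tr H^4=\sum_{i,j,k,l}\E h_{ij}h_{jk}h_{kl}h_{li}$. A term vanishes if one of
the independent entries occurs in it exactly once. If $i\ne k$ and $j\ne l$,
then cyclically adjacent factors are different entries. A nonzero term would
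therefore need $\{i,j\}=\{k,l\}$ and $\{j,k\}=\{l,i\}$, which forces $l=i=j$, a
contradiction. So only terms with $i=k$ or $j=l$ contribute.

The terms with $i=k$ sum to
$\sum_{i,j,l}\E h_{ij}^2h_{il}^2=\sum_i(d_i^2+2d_i)$, and so do those with
$j=l$. The terms with both sum to $\sum_{i,j}\E h_{ij}^4=3S$. Hence
$\E\tr H^4=2\sum_i d_i^2+S$, and \eqref{eq:def} gives \eqref{eq:m4}.
\end{proof}

\begin{lemma}\label{lem:rows}
For all integers $1\le b\le N$,
\begin{equation}\label{eq:SV}
S=Nw-u,\qquad V=v\bigl(\min\{b,N+1-b\}\bigr),
\qquad\text{where}\quad v(b)=\tfrac13Nuw-u^2 .
\end{equation}
\end{lemma}

\begin{proof}
Counting along diagonals gives $S=N+2\sum_{k=1}^{b-1}(N-k)=Nw-u$. If
$b\le\frac{N+1}2$, the numbers $w-d_i$ are
\[
b-1,\ \dots,\ 2,\ 1,\ 0,\ \dots,\ 0,\ 1,\ 2,\ \dots,\ b-1 .
\]
Their sum is $u$ and their squares sum to $\frac13uw$. They have the same
variance as the $d_i$, so $V=v(b)$. If $b\ge\frac{N+1}2$, the numbers $N-d_i$
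form the same list with $N-b$ in place of $b-1$, so $V=v(N+1-b)$.
\end{proof}

From now on $b$ is real, $m_4$ is defined by \eqref{eq:m4} and \eqref{eq:SV},
and a prime denotes $\partial_b$. On $[1,N]$ we have $S'=2N-w>0$, and so
$S\ge S(1)=N$. Thus $m_4$ is continuous, and it is smooth on either side of
$b=\frac{N+1}2$. At that point, statements about $m_4'$ refer to both one-sided
derivatives. Theorem~\ref{thm:main} follows at once from the next statement.

\begin{theorem}\label{thm:sign}
For all sufficiently large $N$ there are $b_1<b_2$ satisfying \eqref{eq:roots}
such that $m_4'$ vanishes at $b_1$ and $b_2$, is positive between them, and is
negative on the rest of $[1,N]$.
\end{theorem}

\begin{proof}
First let $b\le\frac{N+1}2$, and put $t=u/S$. Since $V=\frac13u(S-2u)$,
\begin{equation}\label{eq:t}
m_4=2+\frac NS+\frac23\,t(1-2t).
\end{equation}
From $u'=w$ we get $S^2t'=wS-u(2N-w)=N(w^2-2u)=\frac12N(w^2+1)$. Therefore
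\begin{equation}\label{eq:G}
m_4'=\frac{N}{3S^2}\,G(b),\qquad G(b)=(1-4t)(w^2+1)-3(2N-w).
\end{equation}
Fix $x>0$ and let $N\to\infty$. At $b=x\sqrt N$ we have $t\to0$. At $b=xN$ with
$x<\frac12$ we have $t\to x/(2-x)$. Hence
\[
\frac{G(x\sqrt N)}{N}\to4x^2-6,
\qquad
\frac{G(xN)}{N^2}\to4x^2\,\frac{2-5x}{2-x}.
\]
These limits change sign at $x=\sqrt{3/2}$ and $x=\frac25$ respectively. So for
any fixed $0<\varepsilon<\frac1{10}$ and all large $N$, the function $G$ has a
zero $b_1$ within $\varepsilon\sqrt N$ of $\sqrt{3N/2}$ and a zero $b_2$ within
$\varepsilon N$ of $\frac25N$.

To see that there are no others, consider on the whole real line the polynomial
\[
P(b)=SG=(S-4u)(w^2+1)-3S(2N-w).
\]
It is a quartic in $b$ with leading coefficient $-20$, and
\[
P(-\infty)=-\infty,\qquad P(0)=N(6N+1)>0,\qquad P(1)=N(5-6N)<0 .
\]
It therefore has two roots below $1$. Together with $b_1$ and $b_2$ these are
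all of its roots, and each is simple. In particular $b_1$ and $b_2$ do not
depend on $\varepsilon$, which proves \eqref{eq:roots}. As $P(1)<0$, the signs
of $m_4'$ on $[1,\frac{N+1}2]$ are as stated.

Now let $b\ge\frac{N+1}2$, so that $V=v(N+1-b)$. We have $v(1)=0$, and on
$[1,\frac{N+1}2]$
\[
v'=\tfrac13N(w^2+2u)-2uw=\tfrac13N+2u(N-w)>0 .
\]
Hence $V\ge0$ and $V'<0$ on $[\frac{N+1}2,N]$, while $S'>0$. By \eqref{eq:m4},
$m_4'<0$ there.
\end{proof}

\begin{remark}
For $b\le N/2$, formula \eqref{eq:t} expands to equation (27) of \cite{OS}, and
$NP$ is the numerator of the derivative displayed there. The proof needs neither
expansion.
\end{remark}

\begin{remark}
The same count applies if the entries in the band have a common fourth moment
$\kappa$ other than $3$. It gives $\E\tr H^4=2\sum_id_i^2+(\kappa-2)S$, so the
terms $N/S$ in \eqref{eq:m4} and $3(2N-w)$ in \eqref{eq:G} acquire a factor
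$\kappa-2$. For fixed $\kappa>2$ we still have $P(0)>0>P(1)$ for large $N$, and
the proof goes through with $b_1\sim\sqrt{3(\kappa-2)N/2}$ and
$b_2\sim\frac25N$. For $\kappa\le2$, as for random signs, $G>0$ wherever
$t<\frac14$. Since $S-Nb=(b-1)(N-b)\ge0$, we have $t<b/N$. So in that case there
is no critical point in $[1,N/4]$.
\end{remark}

\section{Conclusion}

Formula \eqref{eq:t} accounts for both critical points. For $1\ll b\ll N$, the
excess of $m_4$ over the semi-circle value $2$ is asymptotic to
$\frac1{2b}+\frac b{3N}$. The first term comes from the finite number of entries
in a row, and the second from the shorter rows at the two ends of the matrix.
Their sum is least at $b=\sqrt{3N/2}$. For $b\asymp N$ with $b\le N/2$, only the
parabola $\frac23t(1-2t)$ survives. Its vertex $t=\frac14$ corresponds to
$b\sim\frac25N$ and $m_4\to\frac{25}{12}$.

Two questions raised by the numerical experiments in \cite{OS} are not addressed
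by this argument:
\begin{enumerate}
\item Do the higher even moments also have two critical points, and where are
they?
\item Do the eigenvector statistics have a critical point at $b\sim\frac25N$?
\end{enumerate}

\end{document}
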